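\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Skewness comparisons of parallel systems with exponentiated Nadarajah--Haghighi components of different shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a parallel system of exponentiated Nadarajah--Haghighi (ENH) components with shapes $\alpha_1,\ldots,\alpha_n$ is larger, in the convex transform order, than a system with one shape $\alpha$. Suppose that the components are independent with a common scale and that the two systems have the same sum of exponents. Let $m$ be the geometric mean of the $\alpha_i$, weighted by the exponents. If $m\le1$, the order holds exactly when $\alpha\ge m$, even if all components but one have increasing failure rates. This criterion is false for every $m>1$, whereas the usual stochastic, hazard rate, dispersive and star orders are equivalent to $\alpha\ge m$ for all $m$. For a common exponent $\beta$ and a Clayton copula with parameter $\theta$, the same equivalences hold with the power mean of order $-\beta\theta$, precisely in the range $\beta\theta\le2$. We also extend the Kochar--Xu theorem on heterogeneous scales from exponential components to independent ENH components of shape $1/4\le\alpha\le1$, and show that it fails for $\alpha\le1/6$ and for $\alpha>1$.
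\end{abstract}

\begin{keyword}
Exponentiated Nadarajah--Haghighi distribution \sep Convex transform order \sep Power mean \sep Clayton copula \sep Parallel system.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The largest order statistic $X_{n:n}$ of lifetimes $X_1,\ldots,X_n$ is the lifetime of the parallel system built from them. When the components differ, it is usual to compare this system with a homogeneous one. For independent exponential components, Khaledi and Kochar \cite{kk} obtained the hazard rate and dispersive orders at the geometric mean of the rates. Kochar and Xu \cite{kx} proved that the heterogeneous system is always the larger one in the convex transform order: it is more skewed, or ages more slowly. Among later papers, \cite{zh} treats the convex transform order for largest exponential claim amounts, \cite{yu} the star order for all exponential order statistics, \cite{dyl} the star order in scale models, and \cite{ma} the hazard rate order in exponentiated scale models. The paper \cite{aho} shows that majorization does not give the convex transform order between two heterogeneous exponential systems. Under Archimedean copulas, \cite{lfl} gives sufficient conditions for the usual stochastic, dispersive and star orders in scale models, and \cite{sh} for the dispersive order with exponential components.

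A random variable has the exponentiated Nadarajah--Haghighi distribution ${\rm ENH}(\alpha,\lambda,\beta)$ of Lemonte \cite{lem} if its distribution function is
\[
\bigl[1-\exp\{1-(1+\lambda x)^{\alpha}\}\bigr]^{\beta},\qquad x>0 .
\]
We call the positive parameters $\alpha$, $\lambda$ and $\beta$ the shape, the scale and the exponent. The case $\beta=1$ is due to Nadarajah and Haghighi \cite{nh}; its failure rate decreases for $\alpha<1$ and increases for $\alpha>1$. The case $\alpha=1$ is the generalized exponential distribution \cite{gk}.

Bashkar, Torabi and Asadi \cite{bta} compared parallel systems of ENH components. Their Theorem 3.2 allows the shapes to vary within a system and gives the usual stochastic order. Their Theorem 3.8 gives the convex transform order when each system has a single shape and the sums of the exponents agree: the smaller shape yields the more skewed system. This leaves a natural question. \emph{Does a system with several shapes have an effective shape that decides such skewness comparisons?} In particular, can components that improve with age compensate for components that wear out? The convex transform comparisons of parallel systems that we know of use one shape $\alpha$, or one baseline law, within each system, and so do not address this.

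We show that, for independent components with a common scale, the weighted geometric mean $m$ of the shapes is the exact effective shape whenever $m\le1$ (Theorem \ref{main}). No bound on the individual shapes is needed. The restriction $m\le1$ is sharp (Theorem \ref{sharp}). Theorem \ref{scales} lets all three parameters vary when the reference shape lies in $[1/4,1]$, and contains the Kochar--Xu theorem. Theorem \ref{clayton} treats a Clayton copula with parameter $\theta$ and a common exponent $\beta$; there the geometric mean becomes a power mean, in the sharp range $\beta\theta\le2$.

The change of time $x\mapsto\log(1+\lambda x)$ turns ENH shapes into Gompertz scales. It preserves the usual stochastic and hazard rate orders, so for independent components with exponents at least one, those two parts of Theorem \ref{main} can also be deduced from \cite[Lemma 2.1]{ma}. It does not preserve the convex transform order. For that order we use the Cauchy--Schwarz inequality as Kochar and Xu \cite{kx} do, together with a new supporting line inequality (Lemma \ref{key}). Section 2 collects the definitions, and Section 3 contains the results and their proofs.

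\section{Definitions and prerequisites}

The words increasing and decreasing are used in the weak sense, and $n\ge2$. Let $X$ and $X^*$ be positive random variables whose distribution functions $G$ and $G^*$ have smooth positive densities on $(0,\infty)$. Put
\[
h=(G^*)^{-1}\circ G .
\]
This is an increasing bijection of $(0,\infty)$.

\begin{definition}
$X$ is larger than $X^*$ in the
\begin{itemize}
\item[(i)] convex transform order, $X\ge_{\rm c}X^*$, if $h$ is concave;
\item[(ii)] star order, $X\ge_{\star}X^*$, if $h(x)/x$ is decreasing;
\item[(iii)] dispersive order, $X\ge_{\rm disp}X^*$, if $h'\le1$;
\item[(iv)] usual stochastic order, $X\ge_{\rm st}X^*$, if $h(x)\le x$ for all $x$;
\item[(v)] hazard rate order, $X\ge_{\rm hr}X^*$, if the hazard rate of $X$ nowhere exceeds that of $X^*$.
\end{itemize}
\end{definition}

The first two orders are unaffected by rescaling either variable. The first implies the second, which implies the Lorenz order and hence the order of the coefficients of variation. Each of (iii) and (v) implies (iv). A lifetime has a decreasing failure rate (DFR) exactly when it is larger than an exponential variable in the convex transform order. See \cite{ss} for these facts.

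The Clayton copula with parameter $\theta>0$ is the Archimedean copula
\[
C_\theta(u_1,\ldots,u_n)=\Bigl(1+\sum_{i=1}^n(u_i^{-\theta}-1)\Bigr)^{-1/\theta}.
\]

\begin{definition}
Let $p_1,\ldots,p_n$ be positive weights with sum one. For a positive vector $\boldsymbol a$, the power mean of order $-\tau$ is
\[
M_\tau(\boldsymbol a)=\Bigl(\sum_{i=1}^np_ia_i^{-\tau}\Bigr)^{-1/\tau}\quad(\tau>0),
\qquad M_0(\boldsymbol a)=\prod_{i=1}^na_i^{p_i}.
\]
\end{definition}

We shall use the following standard consequences of the monotonicity of chord slopes.

\begin{lemma}\label{elem}
If $q$ is nonnegative and concave on $(0,\infty)$, then $q$ is increasing and $q(x)/x$ is decreasing. If $q$ is convex on an interval $(0,c)$, $c\le\infty$, and $q(0+)=0$, then $q(x)/x$ is increasing.
\end{lemma}

\section{Main results}

We begin with three lemmas on the Gompertz distribution function
\[
F(t)=1-\exp(1-e^t),\qquad t>0,
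\]
in terms of which the ENH distribution function is $F(\alpha\log(1+\lambda x))^\beta$. Write $\bar F=1-F$, $f=F'$, and define the following functions of $t$:
\[
z=e^t,\quad w=z-1,\quad v=\frac Ff,\quad k=v',\quad b=\frac tv,\quad \eta=-\frac{tb'}{b}.
\]
Since $\bar F=e^{-w}$, $f=z\bar F$ and $f'=-wf$, we have
\begin{equation}\label{id}
k=1+wv,\qquad k+v=e^w,\qquad \eta=tw-(1-b).
\end{equation}
In particular $v$ and $k$ are increasing, $F$ is concave, and $F(t)<t$.

\begin{lemma}\label{gomp}
The function $b$ is decreasing, and for all $t>0$,
\[
0<b<1,\qquad 0<\eta<tw,\qquad tb\le F,\qquad t\eta'\ge2b\eta .
\]
\end{lemma}

\begin{proof}
We have $(F-tf)'=twf$. As $f$ decreases while $tw$ and $w/t$ increase, Chebyshev's integral inequality gives
\[
0<1-b=\frac1{F(t)}\int_0^ts\,w(s)f(s)\,ds\le\frac1t\int_0^ts\,w(s)\,ds\le\frac{tw}3 .
\]
With \eqref{id}, this proves the bounds on $b$ and $\eta$, and shows that $b$ decreases. The function $tb/F$ tends to $1$ at the origin and satisfies
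\[
t\,(\log(tb/F))'=2(1-b)-tw\le0,
\]
so $tb\le F$. Finally, $(F\eta)'=(tw)'F$, and therefore
\[
\frac{(F\eta)'}{(F^3)'}=\frac13\Bigl(\frac wt+z\Bigr)\cdot\frac tF\cdot\frac1f
\]
is increasing. Thus $F\eta$ is a convex function of $F^3$ that vanishes at the origin. By Lemma \ref{elem}, $\eta/F^2$ is increasing, which is the last inequality.
\end{proof}

For $\tau\ge0$ put
\[
V=F^{-\tau},\qquad S=\frac{F^{-\tau}-1}{\tau},
\]
with $S=-\log F$ when $\tau=0$. The value $\tau=0$ will correspond to independence. The function $S$ is a decreasing bijection of $(0,\infty)$, with
\begin{equation}\label{S}
V=1+\tau S,\qquad S'=-\frac Vv,\qquad S''=\frac{V(\tau+k)}{v^2},
\end{equation}
and
\begin{equation}\label{tail}
S(t)\sim\exp(1-e^t)\qquad(t\to\infty).
\end{equation}
The next lemma is the main step.

\begin{lemma}\label{key}
Let $0\le\tau\le2$ and $D(s,y)=\tau+k(s)+y/b(s)$. If the positive numbers $y,s_1,\ldots,s_n$ satisfy $S(y)=\sum_ip_iS(s_i)$, then
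\[
\sum_{i=1}^np_i\frac{V(s_i)}{D(s_i,y)}\le\frac{V(y)}{D(y,y)} .
\]
\end{lemma}

\begin{proof}
Let $U=-S/V$, so that $U'=F^{\tau-1}f>0$. With $D_1$ the partial derivative of $D$ in its first argument, put
\[
\Delta(s,y)=\frac{D_1(s,y)}{D(s,y)^2\,U'(s)} .
\]
In the first two steps, functions without an argument are evaluated at $s$.

\emph{Step 1: $\Delta(s,y)$ is decreasing in $y$.} With $\xi=y/b$ we have
\[
\Delta\,U'=\frac{k'+\xi\eta/s}{(\tau+k+\xi)^2}.
\]
The derivative in $\xi$ has the sign of $(\tau+k-\xi)\eta/s-2k'$. By Lemma \ref{gomp}, $\eta/s<w$ and $zv>zs\ge w$. Hence
\[
(\tau+k)\frac\eta s\le(2+k)w\le2(zv+wk)=2k',
\]
and that derivative is nonpositive.

\emph{Step 2: $\Delta(s,s)$ is increasing in $s$.} By \eqref{id}, $D(s,s)=\tau+e^w$. Differentiating this identity gives
\[
D_1(s,s)=ze^w-\frac1b=ze^wN,\qquad\text{where }N=1-\frac{F}{sz^2}.
\]
Here $0<N<1$ and $sN'=(1-N)(2s+1-b)>0$. It follows that
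\[
\Delta(s,s)=\frac{N\,F^{1-\tau}}{(1+\tau\bar F)^2},\qquad
\frac{d}{ds}\log\Delta(s,s)=\frac{N'}N+(1-\tau)\frac fF+\frac{2\tau f}{1+\tau\bar F}.
\]
The last expression is concave in $\tau$ and positive at $\tau=0$. It is therefore enough to show that it is nonnegative at $\tau=2$, that is,
\begin{equation}\label{two}
\frac{N'F}{Nf}\ge1-\frac{4F}{3-2F}.
\end{equation}
If $F\ge1/2$, the right side is nonpositive. If $F<1/2$, then
\[
s\le e^w-1=\frac F{1-F}\le\frac{4F}{3-2F},
\]
so the right side of \eqref{two} is at most $1-s$. On the other hand, $sb\le F$ and $b<1$ give
\[
\frac{N'F}{Nf}=\frac{2s+1-b}{z^2sb/F-b}
\ge\frac{2s+(1-b)}{e^{2s}-1+(1-b)}\ge\frac{2s}{e^{2s}-1}=s\coth s-s\ge1-s .
\]
This proves \eqref{two}.

\emph{Step 3: the supporting line.} For $s\ge y$, the first two steps give
\[
\Delta(s,y)\ge\Delta(s,s)\ge\Delta(y,y),
\]
and both inequalities are reversed for $s\le y$. The derivative of $1/D(s,y)$ in $s$ is $-\Delta(s,y)U'(s)$. Integrating from $y$, we obtain for every $s>0$
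\[
\frac1{D(s,y)}\le\frac1{D(y,y)}-\Delta(y,y)\bigl(U(s)-U(y)\bigr).
\]
Take $s=s_i$, multiply by $p_iV(s_i)$ and sum. Both $V=1+\tau S$ and $VU=-S$ are affine in $S$, so
\[
\sum_ip_iV(s_i)=V(y),\qquad\sum_ip_iV(s_i)U(s_i)=V(y)U(y).
\]
The term containing $\Delta(y,y)$ therefore vanishes, and the lemma follows.
\end{proof}

\begin{lemma}\label{phi}
Let $\tau\ge0$ and $M_\tau(\boldsymbol a)=1$, and define the increasing function $\Phi$ by
\begin{equation}\label{defphi}
S(\Phi(t))=\sum_{i=1}^np_iS(a_it),\qquad t>0 .
\end{equation}
Then, as $t\to0$,
\begin{equation}\label{exp}
\Phi(t)=t+\frac{t^3}6\Bigl(1-\sum_{i=1}^np_ia_i^{2-\tau}\Bigr)+O(t^4).
\end{equation}
If $\tau\le2$, then $-tS'(t)$ is a concave function of $S(t)$, and for all $t>0$,
\begin{equation}\label{ineq}
0<t\Phi'(t)\le\Phi(t)\le t,\qquad \Phi''(t)\le\Phi'(t)\bigl(1-\Phi'(t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $F(t)=t(1-t^2/6+O(t^3))$, and so
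\[
F(\Phi(t))=M_\tau\bigl(F(a_1t),\ldots,F(a_nt)\bigr)
=t\Bigl(1-\frac{t^2}6\sum_ip_ia_i^{2-\tau}+O(t^3)\Bigr).
\]
Inverting $F$ gives \eqref{exp}.

Let $\tau\le2$. The derivative of $-tS'=Vb$ with respect to $S$ is $\tau b+\eta$. By Lemma \ref{gomp},
\[
t(\tau b+\eta)'=t\eta'-\tau b\eta\ge0 .
\]
Since $S$ decreases in $t$, this proves the asserted concavity.

Fix $t$, put $y=\Phi(t)$ and $s_i=a_it$, and write $V_i=V(s_i)$, $b_i=b(s_i)$. Differentiation of \eqref{defphi} and Jensen's inequality give
\begin{equation}\label{first}
\frac{V(y)}{v(y)}\,t\Phi'=\sum_ip_iV_ib_i\le V(y)b(y)=\frac{V(y)}{v(y)}\,y .
\end{equation}
Thus $0<t\Phi'\le\Phi$. Hence $\Phi(t)/t$ decreases from its limit $1$ at the origin, and $y\le t$.

Differentiating \eqref{defphi} twice, we find
\[
S'(y)(\Phi''+\Phi'^2-\Phi')=\sum_ip_i\bigl[a_i^2S''(s_i)-a_iS'(s_i)\bigr]-\bigl[S''(y)-S'(y)\bigr]\Phi'^2 .
\]
By \eqref{S} and the first equality in \eqref{first}, the right side multiplied by $t^2$ equals
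\begin{equation}\label{second}
\sum_ip_iV_ib_i^2D(s_i,t)-\frac{D(y,y)}{V(y)}\Bigl(\sum_ip_iV_ib_i\Bigr)^2 .
\end{equation}
The Cauchy--Schwarz inequality, Lemma \ref{key} and $y\le t$ yield
\begin{align*}
\Bigl(\sum_ip_iV_ib_i\Bigr)^2
&\le\sum_i\frac{p_iV_i}{D(s_i,y)}\;\sum_ip_iV_ib_i^2D(s_i,y)\\
&\le\frac{V(y)}{D(y,y)}\sum_ip_iV_ib_i^2D(s_i,t).
\end{align*}
So \eqref{second} is nonnegative. As $S'(y)<0$, the last inequality of \eqref{ineq} follows.
\end{proof}

\subsection{Independent samples}

In this subsection $\tau=0$, $B=\sum_i\beta_i$ and $p_i=\beta_i/B$, unless stated otherwise. The first theorem identifies the effective shape of a system whose components have a common scale.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent with $X_i\sim{\rm ENH}(\alpha_i,\lambda,\beta_i)$. Let $X_1^*,\ldots,X_n^*$ be independent with $X_i^*\sim{\rm ENH}(\alpha,\lambda,\beta_i^*)$, where $\sum_i\beta_i^*=B$. Put $m=\prod_i\alpha_i^{\beta_i/B}$.
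\begin{itemize}
\item[\rm(i)] If $m\le1$, then
\[
X_{n:n}\ge_{\rm c}X^*_{n:n}\iff\alpha\ge m .
\]
\item[\rm(ii)] For every $m>0$, each of the relations $\ge_{\rm st}$, $\ge_{\rm hr}$, $\ge_{\rm disp}$ and $\ge_\star$ holds between $X_{n:n}$ and $X^*_{n:n}$ if and only if $\alpha\ge m$.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\lambda=1$. With $L=\log(1+x)$ and $g(s)=e^{-Bs}$, the two maxima have distribution functions
\begin{equation}\label{form}
G(x)=g\Bigl(\sum_ip_iS(\alpha_iL)\Bigr),\qquad G^*(x)=g\bigl(S(\alpha L)\bigr).
\end{equation}
For use in Section \ref{dep}, we prove (i) and (ii) for every pair \eqref{form} such that $0\le\tau\le2$, $m=M_\tau(\boldsymbol\alpha)$, and $g$ is smooth with
\begin{equation}\label{g}
g(0)=1,\quad g(\infty)=0,\quad g'<0,\quad (g-1)/g'\ \text{convex}.
\end{equation}
In the present case $(g-1)/g'=(e^{Bs}-1)/B$, so \eqref{g} holds.

Let $\Phi$ be given by \eqref{defphi} with $a_i=\alpha_i/m$, and put $r=m/\alpha$. Then
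\begin{equation}\label{h}
1+h(x)=e^{\Psi(L)},\qquad\Psi(L)=\Phi(mL)/\alpha .
\end{equation}

\emph{Necessity.} By \eqref{exp},
\[
\frac{h(x)}x=r+\frac{r(r-1)}2\,x+O(x^2)\qquad(x\to0).
\]
Thus both the usual stochastic order and the star order force $r\le1$. Each of the other three orders implies one of these two.

\emph{Sufficiency.} Let $r\le1$. By \eqref{ineq}, $0<\Phi'\le1$ and $0<\Psi'\le\Psi/L\le1$. With the derivatives of $\Phi$ evaluated at $mL$,
\begin{align*}
h''(x)&=re^{\Psi-2L}\bigl(m\Phi''+r\Phi'^2-\Phi'\bigr)\\
&\le re^{\Psi-2L}(m-1)\Phi'(1-\Phi').
\end{align*}
This is nonpositive when $m\le1$, which proves (i).

For any $m$, we have $h'=e^{\Psi-L}\Psi'\le1$. This gives the dispersive and usual stochastic orders. Since $(1-e^{-s})/s$ decreases in $s$,
\[
\frac{xh'(x)}{h(x)}=\Psi'\,\frac{1-e^{-L}}{1-e^{-\Psi}}\le\frac{(1-e^{-L})/L}{(1-e^{-\Psi})/\Psi}\le1,
\]
which is the star order. For the hazard rate order, consider
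\[
\Gamma(y)=-y\frac d{dy}\log\bigl(1-g(S(y))\bigr)
=\frac{-yS'(y)}{S(y)}\cdot\frac{S(y)\,g'(S(y))}{g(S(y))-1}.
\]
Both factors are positive. By Lemma \ref{elem} both are decreasing functions of $S(y)$: the first because of the concavity in Lemma \ref{phi}, and the second because of \eqref{g}. Hence $\Gamma$ is increasing. The hazard rates of $G$ and $G^*$ at $x$ are
\[
\frac{\Gamma(\alpha\Psi)}{1+x}\cdot\frac{\Psi'}{\Psi}
\qquad\text{and}\qquad
\frac{\Gamma(\alpha L)}{1+x}\cdot\frac1L ,
\]
and the first is at most the second.
\end{proof}

Taking $\alpha=1$ gives conditions under which one component of small shape compensates for any number of components that wear out.

\begin{corollary}
Let $X_i\sim{\rm ENH}(\alpha_i,\lambda,\beta_i)$, $i=1,\ldots,n$, be independent.
\begin{itemize}
\item[\rm(i)] If $B\le1$ and $\prod_i\alpha_i^{\beta_i}\le1$, then $X_{n:n}$ is DFR. When $B=1$, the condition on the product is also necessary.
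\item[\rm(ii)] If all $\beta_i=1$, then $X_{n:n}$ is larger in the convex transform order than the maximum of $n$ i.i.d.\ exponential variables if and only if $\prod_i\alpha_i\le1$. In that case its coefficient of variation is at least
\[
\Bigl(\sum_{j=1}^nj^{-2}\Bigr)^{1/2}\Big/\sum_{j=1}^nj^{-1}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For $\alpha=1$, Theorem \ref{main} shows that $X_{n:n}\ge_{\rm c}X^*_{n:n}$ if and only if $m\le1$; necessity comes from the star order. The law of $X^*_{n:n}$ is generalized exponential with exponent $B$. It is DFR for $B\le1$ \cite{gk} and exponential for $B=1$. For $B=n$ it is the law of a sum of independent exponential variables with rates $\lambda,2\lambda,\ldots,n\lambda$.
\end{proof}

\begin{remark}
The likelihood ratio order cannot be added to Theorem \ref{main}, because it would make $G/G^*$ increasing. If $\alpha=m$ and the shapes are not all equal, this ratio tends to $1$ at both ends of $(0,\infty)$ and, by \eqref{exp}, is not constant.

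Part (i) also fails for Weibull components. Take distribution functions $1-\exp(-x^{\alpha_i})$ with shapes $\varepsilon$ and $2-\varepsilon$, so that even the arithmetic mean is one, and compare with two standard exponential components. As $\varepsilon\to0$, the function $h$ converges pointwise to
\[
-\log\Bigl(1-c\sqrt{1-e^{-x^2}}\Bigr)=cx+\tfrac12c^2x^2+O(x^3),\qquad c=\sqrt{1-e^{-1}} .
\]
The limit is not concave, so neither is $h$ for small $\varepsilon$.
\end{remark}

We next show that the bound $m\le1$ is exact. Above it, every sufficiently small amount of heterogeneity destroys the convex transform order at $\alpha=m$, and increasing $\alpha$ does not always restore the order.

\begin{theorem}\label{sharp}
In the setting of Theorem \ref{main}, fix $m>1$.
\begin{itemize}
\item[\rm(i)] Fix $n$ and the exponents, and let $\alpha=m$. There is $\delta>0$ such that $X_{n:n}\ge_{\rm c}X^*_{n:n}$ fails for every vector of shapes with weighted geometric mean $m$ and $0<\max_i|\alpha_i-m|<\delta$.
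\item[\rm(ii)] Let all exponents equal one. For every sufficiently large $n$ there are shapes with geometric mean $m$ for which $X_{n:n}\ge_{\rm c}X^*_{n:n}$ fails for all $\alpha>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The argument applies to \eqref{form} with any fixed $\tau\ge0$ and $\alpha=m=M_\tau(\boldsymbol\alpha)$. Suppose that the assertion is false. Then $h$ is concave along a sequence of vectors
\[
a_i=\alpha_i/m=1+\varepsilon c_i,\qquad\varepsilon\downarrow0,\qquad\max_i|c_i|=1 .
\]
Passing to a subsequence, let $c_i\to c_i^0$. From $M_\tau(\boldsymbol a)=1$ we get $\sum_ip_ic_i^0=0$, so the $c_i^0$ are not all equal.

Define $R>1$ by $\varepsilon R\log R=1$; then $R\to\infty$. For fixed $\zeta>0$, put $x=R^{1/m}\zeta-1$, which is eventually positive, and $t=mL=\log(R\zeta^m)$. We have
\[
e^{a_it}-e^t=R\zeta^m(e^{\varepsilon c_it}-1)\longrightarrow c_i^0\zeta^m .
\]
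Hence \eqref{tail} and \eqref{defphi} give
\[
e^{\Phi(t)}-e^t\longrightarrow-\log\sum_ip_ie^{-c_i^0\zeta^m}.
\]
Now $(1+h(x))^m=e^{\Phi(t)}$ and $(1+x)^m=e^t=R\zeta^m$. With $c_*=\min_ic_i^0$, it follows that
\[
mR^{1-1/m}\bigl(h(x)-x\bigr)-c_*\zeta\longrightarrow-\zeta^{1-m}\log\sum_ip_ie^{-(c_i^0-c_*)\zeta^m}.
\]
The left side is concave in $\zeta$, so the limit is concave on $(0,\infty)$. But the limit is strictly positive and, since $m>1$, tends to zero as $\zeta\to\infty$. This contradicts Lemma \ref{elem}.

(ii) Fix $\alpha_1\in(1,m)$ and choose $\alpha_2=\cdots=\alpha_n>m$ so that the geometric mean is $m$. If $h$ is concave for some $\alpha$, then so is $y(x)=\alpha\log(1+h(x))$. This function does not depend on $\alpha$, because
\[
S(y(x))=\frac1nS(\alpha_1L)+\frac{n-1}nS(\alpha_2L).
\]
Put $1+x=(\log n)^{1/\alpha_1}\zeta$ and let $n\to\infty$. By \eqref{tail}, the first term is asymptotic to $e\,n^{-1-\zeta^{\alpha_1}}$, and the second decays faster than every power of $n$. Therefore
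\[
y(x)-\log\log n\longrightarrow\log(1+\zeta^{\alpha_1}).
\]
As $\alpha_1>1$, the limit is not concave near zero. So $y$ is concave for at most finitely many $n$.
\end{proof}

We now allow the scales to differ as well. Write $\ell=\log F$ and, for $a>0$,
\[
O_a(s)=v(s)\bigl(w(s)+1/a\bigr).
\]
Each $O_a$ is an increasing bijection of $(0,\infty)$. Two more lemmas are needed.

\begin{lemma}\label{conc}
If $1/4\le\alpha\le1$, then $1/(1+O_\alpha(s))$ is a decreasing concave function of $\ell(s)$.
\end{lemma}

\begin{proof}
Only concavity needs proof. Put $\gamma=1/\alpha-1\in[0,3]$, $u=F$, $\sigma=1-u$ and $q=u/z$. Then $\kappa=1+O_\alpha$ equals $(1+\gamma q)/\sigma$. Let a dot denote differentiation in $\ell$. From $\dot u=u$ and $\dot q=q-q^2/\sigma$ we obtain
\[
\dot\kappa=\frac{u+\gamma q(1-q)}{\sigma^2},\qquad
\ddot\kappa=\frac{u(1+u)+\gamma q(1+u-3q+2q^2)}{\sigma^3}.
\]
Consequently $\sigma^4(\kappa\ddot\kappa-2\dot\kappa^2)=qP(\gamma)$, where
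\[
P(\gamma)=\sigma z+\gamma\bigl[(q-\sigma)^2+q(1+q-2\sigma)\bigr]+\gamma^2q(q-\sigma).
\]
We must show that $P(\gamma)\ge0$. If $q\ge\sigma$, all coefficients are nonnegative. Otherwise $P$ is concave and $P(0)>0$, so it suffices to consider $\gamma=3$. Since $z=1-\log\sigma\ge2-\sigma$,
\begin{equation}\label{P3}
P(3)\ge2\sigma+2\sigma^2-3q(7\sigma-1)+15q^2 .
\end{equation}
For $\sigma\le1/7$ the right side is positive. For $1/7\le\sigma\le2/3$, its minimum over real $q$ is $2\sigma+2\sigma^2-\frac3{20}(7\sigma-1)^2$, which is concave in $\sigma$ and positive at both endpoints. For $\sigma\ge2/3$ we have $q\le u\le1/3<(7\sigma-1)/10$. The right side of \eqref{P3} is then at least its value at $q=u$, namely $4-24u+38u^2$, and this quadratic has negative discriminant.
\end{proof}

\begin{lemma}\label{shift}
For each $0<\alpha\le1$ there is a positive decreasing function $\mu$ on $(0,\infty)$ with the following property. If $a,L>0$ and $O_\alpha(\tilde s)=O_a(aL)$, then
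\[
\ell(\tilde s)-\ell(aL)\ge\mu(\alpha L)\log(\alpha/a).
\]
\end{lemma}

\begin{proof}
The function
\[
J=\frac{d\log O_\alpha}{d\ell}=k+v\,\frac{z}{z+1/\alpha-1}
\]
is positive and increasing. Put $\mu=1/((1+\alpha w)J)$.

The quantity $O_a(aL)=v(aL)w(aL)+L/b(aL)$ increases with $a$. If $a\le\alpha$, we therefore have $O_\alpha(aL)\le O_a(aL)\le O_\alpha(\alpha L)$, and if $a\ge\alpha$ the reverse inequalities hold. In both cases $\tilde s$ lies between $aL$ and $\alpha L$. By the mean value theorem and the weighted arithmetic--geometric mean inequality, there is $s^\circ$ between $aL$ and $\alpha L$ such that
\[
\ell(\tilde s)-\ell(aL)=\frac1{J(s^\circ)}\log\frac{\alpha w(aL)+\alpha/a}{\alpha w(aL)+1}
\ge\frac{\log(\alpha/a)}{(1+\alpha w(aL))J(s^\circ)} .
\]
If $a\le\alpha$, the last numerator is nonnegative and the denominator is at most $1/\mu(\alpha L)$. If $a\ge\alpha$, the numerator is nonpositive and the denominator is at least $1/\mu(\alpha L)$. The claim follows in either case.
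\end{proof}

\begin{theorem}\label{scales}
Let $X_1,\ldots,X_n$ be independent with $X_i\sim{\rm ENH}(\alpha_i,\lambda_i,\beta_i)$, where $\lambda_1\le\cdots\le\lambda_n$. Let $X^*_1,\ldots,X^*_n$ be independent with $X_i^*\sim{\rm ENH}(\alpha,\lambda,\beta_i^*)$, where $\sum_i\beta_i^*=B$. If $1/4\le\alpha\le1$ and
\begin{equation}\label{partial}
\prod_{i=1}^j(\alpha_i/\alpha)^{\beta_i}\le1,\qquad j=1,\ldots,n,
\end{equation}
then $X_{n:n}\ge_{\rm c}X^*_{n:n}$.
\end{theorem}

\begin{proof}
Put $L_i=\log(1+\lambda_ix)$ and
\[
H_i(x)=F(\alpha_iL_i),\qquad H=\prod_iH_i^{p_i},\qquad H^*(x)=F(\alpha\log(1+\lambda x)).
\]
The two maxima have distribution functions $H^B$ and $(H^*)^B$, so $H=H^*\circ h$. For a distribution function $A$, write $k_A=(A/A')'$. The chain rule gives
\[
k_H=k_{H^*}\circ h-\frac{H}{H'}\cdot\frac{h''}{h'} .
\]
It therefore suffices to prove that $k_H\ge k_{H^*}\circ h$.

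Fix $x$ and define $y$ by $\ell(y)=\sum_ip_i\ell(\alpha_iL_i)$. Direct differentiation shows that
\[
k_{H_i}(x)=1+O_{\alpha_i}(\alpha_iL_i),\qquad k_{H^*}(h(x))=1+O_\alpha(y).
\]
Define $\tilde s_i$ by $O_\alpha(\tilde s_i)=O_{\alpha_i}(\alpha_iL_i)$. By Lemma \ref{shift},
\[
\sum_ip_i\ell(\tilde s_i)-\ell(y)\ge\sum_i\mu(\alpha L_i)\,p_i\log(\alpha/\alpha_i)\ge0 .
\]
The last step is summation by parts: the numbers $\mu(\alpha L_i)$ are positive and decrease in $i$, and the partial sums of $p_i\log(\alpha/\alpha_i)$ are nonnegative by \eqref{partial}. With $r_i=H_i'/H_i$, the Cauchy--Schwarz inequality and Lemma \ref{conc} now give
\[
\frac1{k_H}=\frac{(\sum_ip_ir_i)^2}{\sum_ip_ir_i^2k_{H_i}}
\le\sum_i\frac{p_i}{k_{H_i}}=\sum_i\frac{p_i}{1+O_\alpha(\tilde s_i)}\le\frac1{1+O_\alpha(y)} .
\]
All these quantities are positive, so $k_H\ge k_{H^*}\circ h$.
\end{proof}

If also $\alpha_1\le\cdots\le\alpha_n$, condition \eqref{partial} reduces to $\alpha\ge\prod_i\alpha_i^{p_i}$. If all shapes equal $\alpha$, it holds for every choice of scales; when all shapes and exponents equal one, we recover Theorem 3.1 of \cite{kx}. The following result shows that $\alpha$ must be restricted on both sides.

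\begin{theorem}\label{window}
Consider the two samples of Theorem \ref{scales} with $\alpha_1=\cdots=\alpha_n=\alpha$, where $\alpha>0$ is now arbitrary.
\begin{itemize}
\item[\rm(i)] If $\alpha>1$, then $X_{n:n}\ge_{\rm c}X^*_{n:n}$ fails whenever the $\lambda_i$ are not all equal.
\item[\rm(ii)] If $\alpha\le1/6$, there are scales for which even $X_{n:n}\ge_\star X^*_{n:n}$ fails.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\lambda=1$, so that
\begin{equation}\label{sc}
\log H^*(h(x))=\sum_ip_i\log H^*(\lambda_ix).
\end{equation}

(i) Equation \eqref{sc} gives $h(x)>\lambda_1x$. By \eqref{tail}, as $x\to\infty$,
\[
(1+h(x))^\alpha=(1+\lambda_1x)^\alpha-\log\sum_{i:\lambda_i=\lambda_1}p_i+o(1).
\]
Since $\alpha>1$, the positive function $h(x)-\lambda_1x$ tends to zero. By Lemma \ref{elem} it is not concave.

(ii) With $L=\log(1+x)$ and $Q=k/v$, the function
\[
\rho(x)=x(\log H^*)'(x)=\frac{\alpha(1-e^{-L})}{v(\alpha L)}
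\]
satisfies
\[
\frac{d\rho}{d\log H^*}=e^{-L}-\alpha(1-e^{-L})Q(\alpha L).
\]
Consider the point where $F(\alpha L)=1/2$. There $w=\log2$, $z=1+\log2$, $Q=2z-1$ and $Q'=-2zw$. At this point the derivative in $L$ of the last display is
\[
e^{-L}\bigl[2zw\,\alpha^2(z^{1/\alpha}-1)-1-\alpha(2z-1)\bigr].
\]
We have $1.693<z<1.7$, so $2zw>2.3$ and $z^6>23.5$. Moreover $(z^\nu-1)/\nu^2$ increases for $\nu\ge6$, because $\log z>1/3$. For $\alpha\le1/6$ the bracket therefore exceeds $2.3\cdot22.5/36-1.4>0$.

Thus $\rho$ is a strictly convex function of $\log H^*$ for $x$ in some open interval. Choose the $\lambda_i$ in this interval, not all equal. Differentiating \eqref{sc} at $x=1$ and applying Jensen's inequality, we get
\[
\rho(h(1))\frac{h'(1)}{h(1)}=\sum_ip_i\rho(\lambda_i)>\rho(h(1)).
\]
Hence $h(x)/x$ has a positive derivative at $x=1$.
\end{proof}

\subsection{Dependent samples with a Clayton copula}\label{dep}

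We return to a common scale and let the distribution functions of the components be joined by $C_\theta$. The threshold remains explicit, and it depends on the exponent and the copula only through their product $\beta\theta$.

\begin{theorem}\label{clayton}
Let $(X_1,\ldots,X_n)$ and $(X_1^*,\ldots,X_n^*)$ both have copula $C_\theta$, with $X_i\sim{\rm ENH}(\alpha_i,\lambda,\beta)$ and $X_i^*\sim{\rm ENH}(\alpha,\lambda,\beta)$. Put
\[
m=\Bigl(\frac1n\sum_{i=1}^n\alpha_i^{-\beta\theta}\Bigr)^{-1/(\beta\theta)} .
\]
\begin{itemize}
\item[\rm(i)] Let $\beta\theta\le2$. Each of the relations $\ge_{\rm st}$, $\ge_{\rm hr}$, $\ge_{\rm disp}$ and $\ge_\star$ holds between $X_{n:n}$ and $X^*_{n:n}$ if and only if $\alpha\ge m$. If $m\le1$, the same is true of $\ge_{\rm c}$.
\item[\rm(ii)] Fix $n$, $\beta$, $\theta$ and $\alpha=m>1$. Then $X_{n:n}\ge_{\rm c}X^*_{n:n}$ fails for every nonconstant vector of shapes that has this mean and is sufficiently close to $(m,\ldots,m)$.
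\item[\rm(iii)] Let $\beta\theta>2$ and $\alpha=m$. If the $\alpha_i$ are not all equal, none of the five relations holds.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\lambda=1$, $\tau=\beta\theta$ and $p_i=1/n$. Then $m=M_\tau(\boldsymbol\alpha)$ and
\[
C_\theta\bigl(F(\alpha_1L)^\beta,\ldots,F(\alpha_nL)^\beta\bigr)
=\Bigl(1+n\tau\sum_ip_iS(\alpha_iL)\Bigr)^{-1/\theta}.
\]
So the two maxima have distribution functions \eqref{form} with $g(s)=(1+n\tau s)^{-1/\theta}$. The function
\[
\frac{g(s)-1}{g'(s)}=\frac\theta{n\tau}\Bigl[(1+n\tau s)^{1+1/\theta}-(1+n\tau s)\Bigr]
\]
is convex, and \eqref{g} holds. Parts (i) and (ii) are therefore covered by the proofs of Theorem \ref{main} and Theorem \ref{sharp}(i).

For (iii), let $a_i=\alpha_i/m$, so that $\sum_ip_ia_i^{-\tau}=1$. Since $0<1-2/\tau<1$, the strict Jensen inequality gives
\[
\sum_ip_ia_i^{2-\tau}=\sum_ip_i\bigl(a_i^{-\tau}\bigr)^{1-2/\tau}<1 .
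\]
By \eqref{exp} and \eqref{h}, $h(x)>x$ for small $x$, while $h(x)/x\to1$ as $x\to0$. The usual stochastic and star orders both fail, and hence so do the other three.
\end{proof}

Under independence, the shape that one component needs in order to compensate for the others depends on how large their shapes are. Under the Clayton copula a fixed bound suffices.

\begin{corollary}
In the setting of Theorem \ref{clayton}, let $\beta\theta\le2$ and $\alpha\le1$. If $\min_i\alpha_i\le\alpha\,n^{-1/(\beta\theta)}$, then $X_{n:n}\ge_{\rm c}X^*_{n:n}$, whatever the remaining shapes are.
\end{corollary}

\begin{proof}
Keeping only the largest term in the sum that defines $m$ shows that $m\le\alpha\le1$.
\end{proof}

\section{Conclusions}

For independent ENH components with a common scale, the weighted geometric mean $m$ of the shapes decides the usual stochastic, hazard rate, dispersive and star comparisons with a system of one shape and the same total exponent. It also decides the convex transform comparison when $m\le1$, and this bound cannot be raised. With a common exponent and a Clayton copula, the power mean of order $-\beta\theta$ takes its place, exactly in the range $\beta\theta\le2$.

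For independent components of a common shape $\alpha$, unequal scales always increase skewness when $1/4\le\alpha\le1$, but not when $\alpha\le1/6$ or $\alpha>1$. We have not decided the range $1/6<\alpha<1/4$. Nor have we determined, for a given vector of shapes with $m>1$, which values of $\alpha$ give the convex transform order.

\end{document}
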